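# Depth-induced frustration of identical oscillators on hierarchical modular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical modular networks are assembled from $2^s$ cliques of size $M$, which are joined pairwise, level after level, by $\alpha$ random links per junction. They have been used to argue that hierarchy slows down the synchronization of identical Kuramoto oscillators. Here we ask when it prevents synchronization altogether. For $\alpha\le M$ we prove that the answer is re-entrant, with a threshold proportional to the depth $s$. Almost every initial state synchronizes if $\alpha=1$. With high probability this fails for $2\le\alpha\le s/500$ and holds again for $\alpha\ge Cs$, where $C$ is an absolute constant. For fixed $2\le\alpha\le M$ and large depth, a typical network has exponentially many stable equilibria close to every sufficiently coarse pattern of local order parameters. If in addition $M$ exceeds an absolute constant, uniformly random initial phases stay macroscopically away from synchrony forever, except with exponentially small probability.

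---

Anatomical brain networks contain modules nested within modules, connected through narrow bottlenecks. Villegas, Moretti and Muñoz [1] studied synchronization on a random model of this architecture, the hierarchical modular network (HMN) [2]. They found frustrated, chimera-like states when the natural frequencies differ. For equal frequencies they expected perfect coherence to be reached eventually, and analyzed the slow approach to it. This leaves a prior question open: *how wide must the bottlenecks be for a hierarchy of given depth to synchronize at all, and what can it do instead?*

A graph is *globally synchronizing* if identical oscillators on it converge to a common phase from almost every initial state. Known sufficient conditions include large minimum degree [3,4], strong expansion [5] and a Laplacian condition number below 2 [6]. Deep HMNs satisfy none of these. Their condition number, for instance, is at least a quarter of the number of nodes. Other results rely on exact structure. Wu and Brandes [7] treat threshold graphs, and Wu [8] excludes spurious energy minima for connected nonnegative couplings of rank-width one. Wu's theorem is the closest to our problem, since it covers the ensemble average of the HMN. It does not cover individual realizations, whose cuts have rank up to $\alpha$. The analyses of hierarchical synchrony in [9,10] also use averaged couplings.

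On the negative side, stable non-synchronized states are known on rings [11], on graphs glued from rings, where they can be exponentially many [3], on Sierpinski graphs [12] and on random cubic graphs [13]. The last of these works asks whether such states can be macroscopic and whether random initial phases reach them. We locate the threshold for HMNs up to a constant factor, and answer the HMN versions of both questions for fixed $\alpha\ge2$, the second one for large enough cliques.

The model is that of Fig. 4 in [1]. There are $N=M2^s$ nodes, with $s\ge1$. The modules of level $0$, or *blocks*, are $2^s$ disjoint complete graphs on $M$ nodes. For $1\le l\le s$, a module of level $l$ consists of two modules of level $l-1$, its *halves*. They are joined by a uniformly random set of $\alpha$ distinct edges, called *links of level $l$*, chosen independently for different modules. **Throughout, $1\le\alpha\le M$**, so that a node has on average at most two links leaving its block. With adjacency matrix $W$, in a rotating frame and rescaled time, the dynamics is

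$$\dot\theta_x=\sum_y W_{xy}\sin(\theta_y-\theta_x).\tag{1}$$

The local order parameter of a module $B$ is $z_B=|B|^{-1}\sum_{x\in B}e^{i\theta_x}$. Its modulus for the whole network is denoted by $R$.

We call an equilibrium *cohesive* if $\cos(\theta_x-\theta_y)>0$ on every edge. Its linearization is minus the Laplacian of a connected weighted graph, so it is exponentially stable up to a common rotation. Equilibria are counted up to such rotations.

## Results

### A re-entrant threshold set by the depth

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds for all $s\ge1$ and $1\le\alpha\le M$.*

*(a) If $\alpha=1$, every realization is globally synchronizing.*

*(b) If $2\le\alpha\le s/500$, then with probability at least $1-\exp(-2^{s/2}/3)$ the network has a non-synchronized cohesive equilibrium, and so is not globally synchronizing.*

*(c) If $\alpha\ge Cs$, the network is globally synchronizing with probability at least $1-e^{-c\alpha}$.*

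Part (a) is an instance of a known gluing principle [5, Remark 1.7] and is included to complete the picture. In a deep network with large blocks, widening the bottlenecks thus first destroys global synchronization and then restores it. The bounds on the threshold do not depend on the block size.

The ratio $s/\alpha$ has an electrical meaning. Current leaving a node crosses about $\alpha$ links at each of $s$ levels, and so meets a resistance at least of order $s/\alpha$. When this resistance is large, a full turn of phase can be stored around the cycles through one link, at less energy than is needed to release it.

Part (c) is harder, because all unwanted stable states must be excluded. Modules cannot be treated as nearly isolated, since a module has about twice as many links to the outside as between its own halves. Instead we use the fact that the two halves feel almost the same external field, which forces them to align. A Hardy inequality on the tree of modules controls the errors at all levels at once.

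### Arbitrary patterns of local coherence

Far below the threshold, stability places essentially no restriction on the coarse appearance of an equilibrium.

**Theorem 2.** *Fix $2\le\alpha\le M$ and $\varepsilon>0$. There are $l_0$ and $c>0$ such that, for all large $s$, the following holds with probability at least $1-e^{-cN}$. For every level $l_0\le l\le s$ and every assignment of complex numbers $|\zeta_B|\le1$ to the modules of level $l$, at least $e^{cN}$ cohesive equilibria satisfy*

$$\frac1{2^{s-l}}\sum_B|z_B-\zeta_B|\le\varepsilon .$$

The pattern may be chosen after the network is drawn, and the resolution $l_0$ does not grow with $N$. Taking $l=s$ shows that the values of $R$ at stable equilibria become dense in $[0,1]$. For $l_0\le l<s$, any chosen half of the modules can be made nearly coherent on average, and the other half nearly incoherent. The chimera index used in [1,14], the variance of $|z_B|$ across modules, then approaches its largest possible value $1/4$. No frequency disorder, delay or phase lag is involved.

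### Persistent incoherence from random initial phases

Stable states might still have negligible basins. For large enough blocks, however, it is the synchronized state whose basin is negligible.

**Theorem 3.** *There is an absolute constant $M_0$ with the following property. Fix $M\ge M_0$ and $2\le\alpha\le M$, and draw the initial phases uniformly, independently of each other and of the network. There is $c>0$ such that, for all large $s$, with probability at least $1-e^{-cN}$,*

$$R(t)\le1-c\qquad\text{for all }t\ge0 .$$

In this regime the activity $1-\langle R\rangle$ studied in [1] stays above a positive constant independent of $N$. The proof exhibits traps that survive any behavior of the rest of the network. Each is a twisted ring of blocks, shielded by a long chain of further blocks.

## Discussion

The averaged HMN has no spurious energy minimum at any depth [8]. The frustration found here is therefore caused by the discreteness of the links, whose effect accumulates over the levels. Outside the tree-like case $\alpha=1$, a number of links of order $\log(N/M)$ per junction is necessary and sufficient to remove it.

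We have not optimized the constants, and they are far too large to decide the cases with $s\le11$ simulated in [1]. Our results also do not concern relaxation from nearly coherent initial states, to which the linear analysis of [1] applies. The patterns of Theorem 2 are static. They are chimera-like in the sense of the index, but contain no drifting oscillators. We leave open whether the transition occurs at a sharp value of $\alpha/s$, and whether Theorem 3 holds for small blocks.

## Methods

We write $u_x=e^{i\theta_x}$, denote by $B_l(x)$ the module of level $l$ containing $x$, and let $l_A$ be the level of a module $A$.

### Cut conditions and single links

Call an equilibrium *semistable* if

$$\sum_{\{x,y\}}W_{xy}\cos(\theta_x-\theta_y)\,|f_x-f_y|^2\ge0\tag{2}$$

for all real, and hence all complex, $f$. A graph is globally synchronizing if all its semistable equilibria are synchronized [5, Section 1]. At a semistable equilibrium, summing (1) over a set $S$ and taking $f=1_S$ in (2) gives the standard cut condition

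$$\sum_{x\in S,\,y\notin S}W_{xy}\,\bar u_xu_y\in[0,\infty).\tag{3}$$

*Proof of Theorem 1(a).* Every link is a bridge, so by (3) its ends have equal phases. For $x$ in a block $B$, let $S$ be the component of $x$ after the edges of $B$ are deleted. Then (3) gives $M\bar u_xz_B\in[1,\infty)$, so all phases in $B$ agree. ∎

### Twisting a link in a deep hierarchy

*Proof of Theorem 1(b).* Put $l=250\alpha$ and $n=2^{s-l}\ge2^{s/2}$. Condition on the links of level above $l$. They have fewer than $2\alpha n$ ends, so at least $n/2$ modules of level $l$ contain at most $4\alpha$ of these ends.

In such a module, choose uniformly one link $e=xy$ of level $l$, with $x$ in the first half. Set

$$f=\frac1l\sum_{j=0}^{l-1}1_{B_j(x)},\qquad \mathcal D=\sum_{\text{edges }x'y'\ne e}(f_{x'}-f_{y'})^2 .$$

Then $f_x=1$ and $f_y=0$. The only edges contributing to $\mathcal D$ are the links joining the halves of $B_1(x),\dots,B_l(x)$, and at most $4\alpha$ higher links.

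For each of them, $X=l|f_{x'}-f_{y'}|$ counts the modules $B_j(x)$, $j<l$, that it leaves, and $\mathbb P(X\ge k)\le2^{1-k}$. For links of level below $l$, this holds because their ends are uniform. At level $l$, excluding the pair $e$ only lowers the probability. For higher links, it holds because $x$ is uniform in the first half. Hence $\mathbb EX^2\le6$ and

$$\mathbb E\mathcal D\le 6\alpha(l+4)/l^2<1/(4\pi^2).$$

By Markov's inequality, $\mathcal D<1/(2\pi^2)$ with probability at least $1/2$. These events are conditionally independent for different modules. So one of them occurs, except with probability at most $2^{-n/2}\le\exp(-2^{s/2}/3)$.

Fix the corresponding $e$ and $f$. For real phases with $\theta_y=0$, let $\Delta_{e'}$ be the phase difference across each oriented edge $e'\neq e$, and let $\Delta_e=\theta_x-\theta_y-2\pi$. Equation (1) is the gradient flow of $E=\sum(1-\cos\Delta)$. Minimize $E$ on the compact set where all $|\Delta|\le\pi/2$.

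The state $2\pi f$ has $\sum\Delta^2=4\pi^2\mathcal D<2$, so it belongs to this set and has $E<1$. A minimizer therefore has all $|\Delta|<\pi/2$, and is a cohesive equilibrium. Since $\alpha\ge2$, the link $e$ lies on a cycle. The signed sum of the $\Delta$ around that cycle is $\pm2\pi$, so the equilibrium is not synchronized. ∎

### Regularity of wide bottlenecks

Fix $\eta=10^{-5}$ and $J=40$. For an ordered pair $(x,y)$ of nodes in different blocks, let $m=m(x,y)$ be the level of the smallest module containing both. Define two symmetric measures on these pairs,

$$\mu(x,y)=W_{xy},\qquad \mu_0(x,y)=\mathbb E\,W_{xy}=\alpha/(M2^{m-1})^2 .$$

The letter $\nu$ stands for either of them, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. Put $k(x,y)=\max(m-J,0)$. The *cell* of $(x,y)$ is $B_k(x)\times B_k(y)$ with $k=k(x,y)$. The cells partition the pairs.

Call the network *regular* if, for both choices of $\nu$:

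- **(R1)** $\sum_y\nu(x,y)\le\eta^2M$ for every node $x$.
- **(R2)** $|\nu(P)-\mu_0(P)|\le\eta\,\mu_0(P)$ for every cell $P$.
- **(R3)** For every node $x$ and level $l$,
$$\sum_{j=0}^l\nu\{(x',y'):x'\in B_j(x),\ m(x',y')>l+J\}\le\eta^2\alpha .$$

**Lemma 1.** *There are absolute $C,c>0$ such that, if $M\ge\alpha\ge Cs$, the network is regular with probability at least $1-e^{-c\alpha}$.*

*Proof.* Exponential moments of a sum sampled without replacement are at most those with replacement [15, Theorem 4]. Thus, for every real function $g$ of unordered pairs,

$$\mathbb E\exp\Big(\sum_{\text{links}}g\Big)\le\exp\Big(\sum_{\text{unordered pairs}}\mu_0\,(e^g-1)\Big).\tag{4}$$

For (R1), the $\mu_0$-sum is at most $2\alpha/M\le2\le\eta^2M$. By (4), the $\mu$-sum exceeds $\eta^2M$ with probability at most $e^{4-\eta^2M}$.

For (R2), each cell has $\mu_0(P)\ge4^{1-J}\alpha$. The Chernoff bound that follows from (4) gives failure probability at most $2\exp(-\eta^24^{1-J}\alpha/3)$.

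The sum in (R3) is the $\nu$-integral of $X=\#\{j\le l:x'\in B_j(x)\}$ over the pairs with $m>l+J$. On these pairs $\mu_0(X\ge i)\le\alpha2^{2-J-i}$ for $i\ge1$. Hence the $\mu_0$-integrals of $X$ and of $(3/2)^X-1$ are both at most $\alpha2^{2-J}\le\eta^2\alpha/5$. Since $\log(3/2)>2/5$, inequality (4) gives failure probability at most $e^{-\eta^2\alpha/5}$.

There are at most $M2^s$, $4^J2^s$ and $s2^s$ distinct nontrivial conditions of the three kinds. A union bound concludes the proof. ∎

In the rest of the proof of Theorem 1, $\sum_A$ runs over all modules of level less than $s$. The next estimate is a Hardy inequality on a tree, of the kind studied in [16]. We prove the version needed here.

**Lemma 2.** *For complex numbers $\phi_A$, put $T\phi(x,y)=\sum_{0\le j<k(x,y)}\phi_{B_j(x)}$. In a regular network,*

$$\|T\phi\|_\nu^2\le4\eta^2\alpha\sum_A|\phi_A|^2 .$$

*Proof.* The symmetric matrix $Q=T^*T$ vanishes on pairs of disjoint modules. For $A\subseteq B$ its entry is

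$$Q_{AB}=\nu\{(x,y):x\in A,\ m>l_B+J\}.$$

Let $U_{AB}=Q_{AB}$ if $A\subseteq B$, and $U_{AB}=0$ otherwise. For $B\subseteq B'$, expanding $Q_{AB'}$ and applying (R3) gives

$$(U^\top U)_{BB'}=\sum_{A\subseteq B}Q_{AB}Q_{AB'}=\sum_{\substack{(x,y):\,x\in B\\ m>l_{B'}+J}}\nu(x,y)\sum_{A:\,x\in A\subseteq B}Q_{AB}\le\eta^2\alpha\,Q_{BB'} .$$

For disjoint $B,B'$ the entry of $U^\top U$ is zero. So $U^\top U\le\eta^2\alpha Q$ and $Q\le U+U^\top$ entrywise. All entries are nonnegative, so the operator norms satisfy $\|U\|^2\le\eta^2\alpha\|Q\|\le2\eta^2\alpha\|U\|$. Therefore $\|Q\|\le4\eta^2\alpha$. ∎

### Alignment of sibling modules

Exact twins align at a stable state, a fact exploited in [7,8]. We need a quantitative version for partly coherent modules.

**Lemma 3.** *Let $a,b,h\in\mathbb C$ with $|a|,|b|\le1$. If $\bar a(b+h)$ and $\bar b(a+h)$ both lie within distance $\delta$ of $[-1/50,\infty)$, then*

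$$1-\tfrac12|a+b|\le\tfrac34\,(2-|a|-|b|)+2500\,\delta^2 .$$

*Proof.* Put $g=(|a|+|b|-|a+b|)/2$, so that $g\le\min(|a|,|b|)$. We must show $g\le\frac14(2-|a|-|b|)+2500\delta^2$. This is immediate if $\min(|a|,|b|)\le1/5$ or $\delta\ge1/50$.

Otherwise let $S=a+b+h$. Both $\bar aS$ and $\bar bS$ lie within $\delta$ of $[1/50,\infty)$. So $S\ne0$, and $a$ and $b$ make acute angles with $S$ whose sines are at most $50\delta$. Projecting on $S$ gives $|a+b|\ge(|a|+|b|)(1-2500\delta^2)$, whence $g\le2500\delta^2$. ∎

*Proof of Theorem 1(c).* By Lemma 1 it suffices to show that a semistable equilibrium of a regular network is synchronized. Let $d_x=u_x-z_{B_0(x)}$, and let $d_A=z_A-z_B$ when $A$ is a half of $B$. Define

$$D^2=\alpha\sum_A|d_A|^2+M\sum_x|d_x|^2 .$$

We will prove $D=0$.

**Step 1: coarse-graining.** Let $v_A$ be the variance of $u$ on $A$. Decomposing variances along the hierarchy gives $\sum_Av_A\le\sum_A|d_A|^2+\frac2M\sum_x|d_x|^2$. Therefore

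$$\sum_{(x,y)}\mu_0(x,y)|u_x-u_y|^2=4\alpha\sum_A|d_A|^2+2\alpha\sum_Av_A\le6D^2 .\tag{5}$$

Put $G(x,y)=\bar u_x(u_y-u_x)$. Define $\hat G$ by replacing $u_x,u_y$ with $z_{B_k(x)},z_{B_k(y)}$ in this expression, where $k=k(x,y)$. Then $\hat G$ is constant on cells.

We have $u_x-z_{B_k(x)}=d_x+Td(x,y)$. By (R1) and Lemma 2, this function has $\nu$-norm at most $3\eta D$. Also

$$|G-\hat G|\le3|u_x-z_{B_k(x)}|+|u_y-z_{B_k(y)}| .$$

Jensen's inequality on each cell and (5) give $\|\hat G\|_{\mu_0}\le\sqrt6D$. Using (R2), we conclude that

$$\|G-\hat G\|_\nu\le12\eta D,\qquad \|\hat G\|_\nu\le3D,\qquad\|G\|_\nu\le3D .\tag{6}$$

**Step 2: replacing the links by their average.** Define

$$\epsilon_A=\frac1\alpha\sum_{x\in A,\,y\notin A}(\mu-\mu_0)(x,y)\,G(x,y).$$

We claim that

$$\alpha\sum_A|\epsilon_A|^2\le(120\,\eta D)^2 .\tag{7}$$

Take any $\phi$ with $\alpha\sum_A|\phi_A|^2=1$. Then

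$$\alpha\sum_A\phi_A\epsilon_A=\sum_{(x,y)}(\mu-\mu_0)\,(\hat F+T\phi)\,G,\qquad \hat F(x,y)=\sum_{k(x,y)\le j<m}\phi_{B_j(x)} .$$

The function $\hat F$ is constant on cells. Its term with $j=m-i$ has squared $\mu_0$-norm at most $2^{1-i}$, because $\mu_0\{(x,y):x\in A,\ m=l_A+i\}\le\alpha2^{1-i}$. The triangle inequality and (R2) give $\|\hat F\|_\nu\le4$.

By Lemma 2 and (6), replacing $(\hat F+T\phi)G$ with $\hat F\hat G$ changes each of the two integrals by at most

$$2\eta\cdot3D+4\cdot12\eta D=54\eta D .$$

By (R2), $|\sum(\mu-\mu_0)\hat F\hat G|\le12\eta D$. The total is $120\eta D$, and duality proves (7).

**Step 3: the blocks.** For a block $B$, use $f=u1_B$ in (2), a local form of the test function in [4]. The edges inside $B$ contribute

$$\sum_{x,y\in B}\big(\cos(\theta_x-\theta_y)-\cos^2(\theta_x-\theta_y)\big)\le M^2\big(|z_B|^2-\tfrac12\big).$$

By (R1), the links contribute at most $\eta^2M^2$. Hence $|z_B|\ge1/2$.

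For $x\in B$, put $w_x=\bar u_xz_B/|z_B|$ and $e_x=\sum_y\mu(x,y)G(x,y)$. Condition (3) for $S=\{x\}$ reads

$$M|z_B|w_x+\sum_y\mu(x,y)\,\bar u_xu_y\in[1,\infty).$$

With (R1), it follows that $|\operatorname{Im}w_x|\le2|e_x|/M\le4\eta^2$ and $\operatorname{Re}w_x\ge-2\eta^2$. Since $|w_x|=1$, its real part must be positive. Thus

$$|w_x-1|^2\le2(\operatorname{Im}w_x)^2\le8|e_x|^2/M^2 .$$

By Cauchy–Schwarz, $|e_x|^2\le\eta^2M\sum_y\mu(x,y)|G(x,y)|^2$. The mean minimizes the sum of squared deviations, so

$$M\sum_x|d_x|^2\le M\sum_x|w_x-1|^2\le8\eta^2\|G\|_\mu^2\le72\eta^2D^2 .\tag{8}$$

**Step 4: the higher levels.** The pairs in $A\times A^c$ with $m\le l_A+J$ form a union of cells, and $\mu_0(A\times A^c)\le2\alpha$. Using (R2) on these pairs and (R3) on the others,

$$(\mu-\mu_0)(A\times A^c)\le2\eta\alpha+\eta^2\alpha\le\alpha/50 .\tag{9}$$

Let $A,A'$ be the halves of $B$. For $y\notin B$, the value $\mu_0(x,y)$ is the same for all $x\in B$. So there is a number $h$, the same for both halves, such that

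$$\sum_{x\in A,\,y\notin A}\mu_0(x,y)\,\bar u_xu_y=\alpha\,\bar z_A(z_{A'}+h).$$

Since $G=\bar u_xu_y-1$, conditions (3) and (9) give $\bar z_A(z_{A'}+h)+\epsilon_A\in[-1/50,\infty)$. The same holds with $A$ and $A'$ exchanged. Writing $\rho_A=1-|z_A|$, Lemma 3 yields

$$\rho_B\le\tfrac34(\rho_A+\rho_{A'})+2500\big(|\epsilon_A|^2+|\epsilon_{A'}|^2\big).$$

Each module is a half of at most one other. Summing over $B$ and rearranging,

$$\sum_{l_B\ge1}\rho_B\le3\sum_{l_B=0}\rho_B+10^4\sum_A|\epsilon_A|^2 .$$

For a block, $\rho_B\le1-|z_B|^2=\frac1M\sum_{x\in B}|d_x|^2$. For a half $A$ of $B$, $|d_A|^2\le1-|z_B|^2\le2\rho_B$. Combining these bounds with $\alpha\le M$, (7) and (8),

$$D^2\le13M\sum_x|d_x|^2+4\cdot10^4\,\alpha\sum_A|\epsilon_A|^2\le6\cdot10^8\,\eta^2D^2=0.06\,D^2 .$$

Hence $D=0$, and $u$ is constant. ∎

### Abundance of motifs

From now on $2\le\alpha\le M$ are fixed. A *motif* of level $h$ is a possible wiring of a module of level $h$, together with a list of $\alpha$ of its nodes, repetitions allowed. A module of level $h$ is a *copy* of the motif if it has this wiring, its links of level $h+1$ end at the listed nodes, and no higher link touches it.

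A module of level $l$ is touched by a fraction $2^{-j}$ of the candidate pairs at the junction of level $l+1+j$ above it. For $j\ge1$ that junction has at least $3\alpha$ candidates. Drawing the links one at a time shows that the module avoids all links of level at least $l+2$ with probability at least

$$\kappa=\prod_{j\ge1}\big(1-\tfrac32\,2^{-j}\big)^\alpha>0 .\tag{10}$$

This event is independent of all lower links.

**Lemma 4.** *For each motif there is $p>0$ such that, for all large $s$, the network contains at least $p2^s$ copies with probability at least $1-\exp(-p2^s)$.*

*Proof.* First ignore the links above a level $k>h$. By (10), the expected number of copies is at least $4q2^s$, where $q>0$ does not depend on $k$. Fix $k$ with $2\alpha2^{-k}\le q$. The modules of level $k$ are independent, so Hoeffding's inequality [15] gives at least $2q2^s$ copies, except with probability exponentially small in $2^s$. The ignored links have fewer than $2\alpha2^{s-k}\le q2^s$ ends, and each end spoils at most one copy. ∎

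### Phase batteries and free modules

A *battery* is a module that can hold many different phase drops between two terminals without any external force.

**Lemma 5.** *For every $\delta>0$ there are a module wiring, two of its nodes $v,v'$, and a finite $\delta$-dense set $\Gamma$ of angles with the following property. For each $\gamma\in\Gamma$, the isolated module has a cohesive equilibrium with $\theta_v=\gamma$ and $\theta_{v'}=0$.*

*Proof.* List the $n=2^h$ blocks in hierarchical order. Let $b_i$ be the first node of block $i$, and put $b_0=b_n$. Link $b_{i-1}$ to the first $a_i$ nodes of block $i$, where $a_1=1$, $a_{n/2+1}=\alpha-1$, and $a_i=\alpha$ otherwise. Every junction receives exactly $\alpha$ links. The result is a ring of $n$ segments of at most three types, joined at the nodes $b_i$.

The Laplacian of a segment is invertible modulo constants. By the implicit function theorem, for small $I$ segment $i$ has a nearly constant state with net force $I$ on $b_{i-1}$, $-I$ on $b_i$, and zero on its other nodes. Its phase drop $\varphi_i(I)=\theta_{b_i}-\theta_{b_{i-1}}$ is smooth and vanishes at $0$. The derivative $\varphi_i'(0)$ is the effective resistance of the segment, which is positive.

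Fix an integer $n_0>2\pi/\delta$ with $n_0\ge2$. For each integer $0\le q<n_0$ and large $n$, the equation $\sum_i\varphi_i(I)=2\pi q$ has a solution $I=O(1/n)$. The segment states then fit together into a cohesive equilibrium. All but two segments are identical, so the drop between $v'=b_1$ and $v=b_{1+\lfloor n/n_0\rfloor}$ tends to $2\pi q/n_0$ as $n\to\infty$. Take $n$ large. ∎

*Proof of Theorem 2.* We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/11$. Choose a battery, of level $h$ say, such that every angle is within $\delta$ of two distinct elements of $\Gamma$. Make it a motif by listing $v$ exactly $\alpha$ times, and take $p$ from Lemma 4.

Regard a module $B$ of level $l>h$ as a network of depth $l$, and consider its copies of this motif. Call $B$ *free* if:

1. each of its links of level $l+1$ ends at the terminal $v'$ of such a copy, which we then call *used*;
2. no higher link touches $B$.

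Call $B$ *$K$-free* if condition 1 holds and condition 2 holds for the levels up to $l+K$.

**Free modules can be rotated independently.** Take disjoint free modules $B$ and angles $\gamma_B\in\Gamma$. On each used copy in $B$, place the battery equilibrium with $\theta_v=\gamma_B$ and $\theta_{v'}=0$. Give the rest of $B$ the phase $\gamma_B$, and give all nodes outside the chosen modules the phase $0$.

A used copy meets the rest of $B$ only at $v$, and $B$ meets the outside only at terminals $v'$. So every edge not inside a used copy has equal phases at its ends. The state is therefore a cohesive equilibrium.

**Free modules cover most nodes.** Condition on the links of level at most $l$, and suppose that $B$ contains at least $p2^l$ copies. Their terminals $v'$ form a fraction at least $p/M$ of $B$. For large $l$, the module is then $K$-free with conditional probability at least $p'=\kappa(p/2M)^\alpha$, whatever $K$ is.

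Choose $n$ with $(1-p')^n\le\delta$, and then $K$ with $2\alpha n2^{-K}\le\delta$. Put $l_i=l_1+(i-1)K$, where $l_1$ is large. Whether $B_{l_i}(x)$ is $K$-free is decided by the links of level at most $l_{i+1}$. Revealing the levels in increasing order and using Lemma 4,

$$\mathbb P\big(\text{none of }B_{l_1}(x),\dots,B_{l_n}(x)\text{ is }K\text{-free}\big)\le(1-p')^n+n\exp(-p2^{l_1})\le2\delta .$$

This event depends only on the wiring of $B_{l_{n+1}}(x)$. By Hoeffding's inequality, it occurs for at most $3\delta N$ nodes, except with probability $e^{-cN}$.

The links above level $l_i+K$ touch at most a fraction $2\alpha2^{-K}$ of the modules of level $l_i$. Hence the maximal free modules among the levels $l_1,\dots,l_n$, which are disjoint, cover all but $4\delta N$ nodes. Their used copies occupy at most $\alpha2^{h-l_1}N\le\delta N$ nodes, provided $l_1$ is large.

**Imposing the pattern.** Let $l_0=l_{n+1}+1$ and $l\ge l_0$. Write each target $\zeta_B$ as the mean of two unit complex numbers, and assign these to the two halves of $B$. This defines a target phase at every node, constant on each maximal free module.

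Give each such module an angle in $\Gamma$ within $\delta$ of its target. In the resulting equilibrium, $u_x$ is within $\delta$ of its target at all but $5\delta N$ nodes. The mean error over nodes is thus at most $11\delta=\varepsilon$, and it bounds the mean of $|z_B-\zeta_B|$.

There are at least $(1-4\delta)2^{s-l_n}$ maximal free modules, each with two admissible angles. Different choices give different battery drops, so they yield at least $e^{cN}$ distinct equilibria. ∎

### Shielding a twisted ring

Consider a ring of 32 vertices. Its weights $w_{ij}$ equal $1$, except for two that equal $\beta$ and $1-\beta$, where $1/3\le\beta\le1/2$. Attach a tail $1,\dots,L$ with unit weights to a ring vertex labelled $0$. The equation

$$30\arcsin I+\arcsin\frac I\beta+\arcsin\frac I{1-\beta}=2\pi$$

has a solution $0<I<1/4$. It defines an equilibrium $\Theta^*$ that winds once around the ring and equals $\Theta_0^*$ along the tail. The linearized weights $w_{ij}\cos(\Theta^*_i-\Theta_j^*)$ lie in $[1/5,1]$. Each phase step is less than $1$, so two ring phases are at angular distance at least $2$.

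**Lemma 6.** *There are absolute constants $\sigma>0$ and $L\ge1$, with $L+32$ a power of two, for which the following holds. Suppose that*

$$\dot\Theta_i=\sum_jw_{ij}\sin(\Theta_j-\Theta_i)+F(t)1_{i=L}+\xi_i(t),\tag{11}$$

*where $F$ and $\xi_i$ are continuous, $|F|\le1$, $|\xi_i|\le\sigma$ and $|\Theta_i(0)-\Theta_i^*|\le\sigma$. Then at all times the ring phases are within $1/10$ of a rotation of $\Theta^*$.*

*Proof.* **Linear response.** Let $H$ consist of the ring and the first $r$ tail vertices, and put $n=r+32$. Let $\mathcal L$ be its Laplacian with the linearized weights. Consider

$$\dot y=-\mathcal Ly+f(t)1_{i=r},\qquad y(0)=0 .$$

We claim that, for a large absolute $r$,

$$|y_1(t)-y_0(t)|\le\tfrac14\sup_{[0,t]}|f| .\tag{12}$$

The tail submatrix of $\mathcal L$ is tridiagonal, with off-diagonal entries $-1$ and determinant $1$. Call its eigenvalues $\lambda_1\le\dots\le\lambda_r$. The test vector $(1,2,\dots,r)$ gives $\lambda_1\le3/r^2$. For a ring vertex $i$ and $p>0$, Cramer's rule on the tail gives

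$$(p+\mathcal L)^{-1}_{ir}=(p+\mathcal L)^{-1}_{i0}\,\Pi(p),\qquad \Pi(p)=\prod_{k=1}^r\frac{\lambda_k}{p+\lambda_k}.$$

This is the classical factorization of birth-and-death passage times [17]. The function $\Pi$ is the Laplace transform of a probability density. Since

$$\frac{p\lambda_1}{p+\lambda_1}=\lambda_1\Big(1-\frac{\lambda_1}{p+\lambda_1}\Big),$$

the function $p\Pi(p)$ is the transform of a signed measure of total variation at most $2\lambda_1$.

Next write $(p+\mathcal L)^{-1}_{i0}=1/(np)+\hat q(p)$, where $\hat q$ is the transform of $q(t)=(e^{-t\mathcal L})_{i0}-1/n$. The spectral expansion and Cauchy–Schwarz bound $\int_0^\infty|q|$ by the largest diagonal entry of the pseudoinverse of $\mathcal L$. That entry is at most the largest effective resistance in $H$, and hence at most $5n$.

The transfer function from $f$ to $\dot y_i$ is $\Pi/n+p\Pi\hat q$. Therefore

$$|\dot y_i(t)|\le\big(1/n+30n/r^2\big)\sup_{[0,t]}|f| .$$

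The difference $y_1-y_0$ is the sum of $\dot y_i$ over the 32 ring vertices. So (12) holds for large $r$, which we now fix.

**Nonlinear response.** Write $\Delta_j=\Theta_j-\Theta_{j-1}$ and $I_j=\sin\Delta_j$ for $1\le j\le L$, and put $I_{L+1}=F$. Suppose that $L>r$, that $\sigma\le\delta^2$, and that $|I_{r+1}|\le2\delta$ on $[0,t]$. On $H$, the deviation $Y=\Theta-\Theta^*$, taken modulo constants, satisfies

$$\dot Y=-\mathcal LY+I_{r+1}1_{i=r}+O(|Y|^2+\delta^2),\qquad Y(0)=O(\delta^2).$$

The spectral gap of $\mathcal L$ is bounded below uniformly in $\beta$. For small $\delta$, Duhamel's formula and a continuity argument give $Y=O(\delta)$ on $[0,t]$. A second application gives $Y-y=O(\delta^2)$, where $y$ is the linear response to $f=I_{r+1}$. The implied constants depend only on $r$.

By (12), $|\Delta_1|\le\delta/2+O(\delta^2)$. Fix an absolute $\delta<1/2$ so small that, under these assumptions, $|\Delta_1|<\delta$ and the ring stays within $1/10$ of a rotation of $\Theta^*$ on $[0,t]$.

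**A barrier along the tail.** Put

$$b_j=\delta+(1-\delta)\sin\frac{\pi(j-1)}{2L},\qquad 1\le j\le L+1 .$$

This sequence is strictly concave, with $b_1=\delta$ and $b_{L+1}=1$. Choose $L>r$, with $L+32$ a power of two, so large that $b_{r+1}\le2\delta$. Then choose $\sigma\le\delta^2$ so small that $b_{j+1}-2b_j+b_{j-1}<-2\sigma$ for $2\le j\le L$.

Initially $|\Delta_j|<\arcsin b_j$ for all $1\le j\le L$. Suppose that equality first occurs at time $t$ and index $j$. Then $|I_{r+1}|\le2\delta$ on $[0,t]$, so the preceding estimate excludes $j=1$. If $j\ge2$ and $\Delta_j(t)>0$, then

$$\dot\Delta_j=I_{j+1}-2I_j+I_{j-1}+\xi_j-\xi_{j-1}\le b_{j+1}-2b_j+b_{j-1}+2\sigma<0 .$$

This is impossible at a first contact, and the case $\Delta_j(t)<0$ is symmetric. Hence $|I_{r+1}|\le2\delta$ forever, and the lemma follows. ∎

*Proof of Theorem 3.* Put $M_0=\max(8,42/\sigma)$. Build a motif from $L+32$ blocks in hierarchical order, joining consecutive blocks by matchings of $\alpha$ links. Make one exception at the top junction of the first 32 blocks. There, use a matching of $\lfloor\alpha/2\rfloor$ links between blocks 16 and 17, and one of $\lceil\alpha/2\rceil$ links between blocks 32 and 1. List $\alpha$ distinct nodes of the last block as the ends of the external links.

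The blocks now form the ring and tail above, with $\beta=\lfloor\alpha/2\rfloor/\alpha$. In a copy of this motif, every node has at most three links.

Lift the phases to real numbers. Suppose that the phases in one block of a copy have spread $7/M$, with maximum at $x$ and minimum at $y$. Subadditivity of the sine on $[0,\pi]$ gives

$$\dot\theta_x-\dot\theta_y\le-M\sin(7/M)+6<0 .$$

So a spread that is initially below $7/M$ stays below $7/M$.

When this holds in every block of the copy, the mean phases of its blocks obey (11) in the time variable $\alpha t/M$. Here $F$ is the average force on the $\alpha$ external links, so $|F|\le1$ whatever happens outside the copy. Replacing node phases by block means changes the force on each internal link by at most $14/M$. Hence $|\xi_i|\le42/M\le\sigma$.

Lemma 6 therefore provides a nonempty open set of initial phases on the copy from which two fixed nodes remain at angular distance at least $1$ forever. Indeed, their distance is at least $2-2/10-14/M\ge1$.

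Given the network, different copies start in this set independently, each with the same positive probability. By Lemma 4 and Hoeffding's inequality, at least $c'N$ copies do so, except with probability exponentially small in $N$. Each supplies its own pair of nodes with $|u_x+u_y|\le2\cos\frac12$ at all times. Consequently

$$R(t)\le1-2c'\big(1-\cos\tfrac12\big)\qquad\text{for all }t\ge0 .\qquad ∎$$
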